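\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\begin{document}
\pagestyle{headings}

\newcommand{\sk}{\mathrel{|\!\!\sim}}
\newcommand{\nsk}{\mathrel{|\!\!\not\sim}}
\newcommand{\cd}{\mathrel{|\!\!\approx}}
\newcommand{\ncd}{\mathrel{|\!\!\not\approx}}
\newcommand{\default}[3]{\dfrac{#1 : #2}{#3}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\down}{{\downarrow}}
\newcommand{\red}[1]{\rightsquigarrow_{#1}}

\title{The Laws of Normal Default Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Skeptical inference in Reiter's normal default logic satisfies cautious cut and violates cautious monotony. Zhang showed that cautious cut is essentially its only law when the notion of consistency may be chosen freely. We determine the laws when consistency is classical and premises are finite.

Six axioms characterize the pairs of skeptical and credulous consequence relations that come from normal default theories. The result holds over every Boolean algebra of propositions. The representing theory may use auxiliary symbols and a conservative set of background facts. For skeptical consequence alone we give a complete Horn calculus, and we prove that no finite set of first-order axioms suffices, even for cumulative relations. Deciding whether finitely many propositional conditionals entail another one, over all normal default theories, is $\Sigma^{\rm P}_2$-complete. With the same notion of representation, unique extensions correspond to rational monotony, and cautious cut becomes sufficient again if non-normal defaults are admitted.
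\end{abstract}

\section*{Introduction}

A method of nonmonotonic reasoning can be described in two ways. One can give a {\em construction} that produces conclusions from premises, such as the extensions of Reiter's default logic \cite{reiter}. Or one can give {\em laws} that relate the conclusions drawn from different premises, as Gabbay proposed \cite{gabbay}. A representation theorem shows that two such descriptions agree. For preferential models, theorems of this kind were proved by Kraus, Lehmann and Magidor \cite{klm}.

For default logic, write $x\sk z$ if every extension of the premise $x$ contains $z$. Makinson \cite{mak89,mak94} showed that this {\em skeptical} relation satisfies cautious cut. It need not satisfy cautious monotony or reasoning by cases, even when all defaults are normal. Zhang \cite{zhang} proved a converse for normal defaults over Scott's information systems: every relation that obeys cautious cut and a few routine axioms is represented by normal defaults, once auxiliary tokens are added. His proof relies on the freedom to decide which sets of tokens are consistent.

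Classical logic does not offer this freedom, since a token that is inconsistent with $y$ implies $\neg y$. This changes the answer. Every classical normal default theory obeys the law
\begin{equation}\label{penguin}
x\sk z\;\;\&\;\; x\wedge y\sk\neg z\;\;\Rightarrow\;\; x\sk\neg y .
\end{equation}
If birds fly and birds that are penguins do not, then birds are by default not penguins. We shall see that (\ref{penguin}) does not follow from cautious cut, even together with cautious monotony, and that infinitely many further laws lie behind it.

This paper finds all of these laws. Premises are single propositions, or equivalently finite sets. As in \cite{zhang}, a representation may enlarge the vocabulary conservatively. The results are as follows.

\begin{itemize}
\item {\em Representation.} We consider the skeptical relation together with the {\em credulous} one, which asks for membership in some extension. Six axioms characterize the pairs that arise from normal defaults, over any Boolean algebra (Theorem~\ref{main}). These axioms imply exactly the universal postulates that hold for all finite sets of propositional normal defaults (Corollary~\ref{postulates}).

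\item {\em Skeptical consequence.} A calculus with two rules, together with preservation of consistency, characterizes the skeptical relation by itself (Theorem~\ref{calculus}). It amounts to infinitely many Horn postulates. No finite set of first-order postulates can replace them (Theorem~\ref{nonfinite}).

\item {\em Complexity.} A conditional that follows from $m$ others in the calculus has a derivation with at most $3m$ steps. Entailment between propositional conditionals, over all normal default theories, is $\Sigma^{\rm P}_2$-complete (Theorem~\ref{complexity}). For preferential models the corresponding problem is co-NP-complete \cite{lm}.

\item {\em Two neighboring classes.} In \cite{zhang}, unique extensions correspond to cautious monotony. Over classical logic they correspond to rational monotony (Theorem~\ref{unique}). If normality is dropped, the additional laws disappear (Theorem~\ref{general}).
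\end{itemize}

\bigskip

{\bf Related work}. The closest results are those of Zhang \cite{zhang}, which build on Zhang and Rounds \cite{zr}. We take from \cite{zhang} the notion of representation and the device of a new token that stands for a set of conclusions. The basic facts about extensions in Lemma~\ref{persist} go back to Reiter \cite{reiter} and Makinson \cite{mak89}. Marek, Treur and Truszczy\'nski \cite{mtt} characterize the family of extensions of a normal default theory with {\em fixed} facts. In that setting prerequisites can be eliminated, whereas we need one set of defaults to serve all premises. Bochman \cite{bochman} studies postulates for credulous inference, in which rational monotony has a central place, and our Axioms 4 and 6 are of that kind. Georgatos \cite{georgatos} represents nonmonotonic consequence relations by entrenchment relations. The sequent calculi of Bonatti and Olivetti \cite{bo} and the complexity results of Gottlob \cite{gottlob} concern the consequences of a given default theory, while we ask what holds in all of them. We know of no earlier complete axiomatization for this question in the classical normal case.

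\section{Default structures over Boolean algebras}

We identify logically equivalent propositions, so that they form a Boolean algebra. Boolean algebras are assumed to have $0\neq1$. Consistent theories are the proper filters. We write $\gen{X}$ for the filter generated by $X$, $F+y$ for $\gen{F\cup\{y\}}$, $\down x$ for the ideal $\{y\mid y\le x\}$, and $x\to y$ for $\neg x\vee y$.

\subsection{Extensions}

\begin{definition}
A default structure $(B,\Delta)$ consists of a Boolean algebra $B$ and a set $\Delta$ of defaults $\default{p}{j}{c}$ with $p,j,c\in B$. It is normal if $j=c$ in every default. For $x\in B$ and a filter $E$, put $\phi(x,E,0)=\gen{x}$ and
\[
\phi(x,E,i+1)=\Big\langle \phi(x,E,i)\cup\Big\{c \;\Big|\; \default{p}{j}{c}\in\Delta,\ p\in\phi(x,E,i),\ \neg j\notin E\Big\}\Big\rangle .
\]
An extension of $x$ is a proper filter $E$ with $E=\bigcup_{i\ge0}\phi(x,E,i)$.
\end{definition}

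Let $B$ be the algebra of sentences modulo a set $W$ of background facts. The extensions of $x$ are then Reiter's consistent extensions of $(\Delta,W\cup\{x\})$. This covers propositional default theories and closed first-order ones. The premise $0$ has no extension.

\begin{definition}
Let $A$ be a subalgebra of $B$. The skeptical and credulous relations induced on $A$ by $(B,\Delta)$ are given, for $x,z\in A$, by
\[
\begin{array}{l}
x\sk z \iff z \mbox{ belongs to every extension of } x,\\
x\cd z \iff z \mbox{ belongs to some extension of } x.
\end{array}
\]
A relation $\sk$, a relation $\cd$, or a pair $(\sk,\cd)$ on $A$ is {\em representable} if it is induced in this way by a normal default structure.
\end{definition}

In syntactic terms, passing from $A$ to $B$ adds propositional letters and background facts that have no new consequences in the old language. We call $E\cap A$ the {\em trace} of $E$.

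\begin{lemma}\label{persist}
The following hold in a normal default structure.
\begin{enumerate}
\item Every $x\ne0$ has an extension. If $\default{p}{c}{c}\in\Delta$, $x\le p$ and $x\wedge c\neq0$, then some extension of $x$ contains $c$.
\item If $E$ is an extension of $x$ and $\neg y\notin E$, then some extension of $x\wedge y$ includes $E$.
\item If $E$ is an extension of $x$ and $y\in E$, then $E$ is an extension of $x\wedge y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be a proper filter containing $x$. Let $T(x,G)\subseteq G$ be the least filter that contains $x$ and is closed under the step from $p$ to $c$, for all defaults $\default{p}{c}{c}$ with $c\in G$. Call $G$ {\em grounded over $x$} if $T(x,G)=G$. Call $G$ {\em closed} if $p\in G$ and $\neg c\notin G$ imply $c\in G$, for every default.

Extensions are closed. If $G$ is closed and $p\in G$, the conditions $\neg c\notin G$ and $c\in G$ are equivalent, so $\bigcup_i\phi(x,G,i)=T(x,G)$. Hence the extensions of $x$ are exactly the closed filters grounded over $x$.

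Groundedness is preserved by unions of chains. It is also preserved by passing from $G$ to $G+c$, for a default with $p\in G$ and $\neg c\notin G$. By Zorn's lemma, every filter grounded over $x$ therefore lies in an extension of $x$. Applying this to $\gen{x}$ and $\gen{x\wedge c}$ gives item 1. In item 2, the filter $E+y$ is proper, and $T(x\wedge y,E+y)$ contains $y$ and includes $T(x,E)=E$. So $E+y$ is grounded over $x\wedge y$. In item 3 we have in addition that $E+y=E$ is closed. \qed
\end{proof}

\subsection{Adding tokens}\label{tokens}

All our constructions enlarge $A$ in the same way. Suppose we are given a set of indices $t$, a proper filter $F_t$ of $A$ for each of them, and a reflexive, symmetric relation of {\em compatibility} between indices. A set of indices is compatible if any two of its members are.

Let $B$ be the powerset of the set of all pairs $(u,S)$, where $S$ is a compatible set, possibly empty, and $u$ is an ultrafilter of $A$ that includes $F_t$ for all $t\in S$. We identify $x\in A$ with $\{(u,S)\mid x\in u\}$. This is an embedding because every pair $(u,\emptyset)$ is present. The {\em token} of $t$ is $[t]=\{(u,S)\mid t\in S\}$. Write $E(x,S)$ for the filter of $B$ generated by $x$ and the tokens $[t]$ with $t\in S$.

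\begin{lemma}\label{trace}
Let $x\in A$. If $S$ is not compatible, then $E(x,S)$ is improper. If $S$ is compatible, then the trace of $E(x,S)$ is the filter of $A$ generated by $x$ and the $F_t$ with $t\in S$.
\end{lemma}

\begin{proof}
It suffices to treat finite $S$. The element $x\wedge\bigwedge_{t\in S}[t]$ consists of the pairs $(u,S')$ with $x\in u$ and $S\subseteq S'$. There are none if $S$ is not compatible. Otherwise their first components are exactly the ultrafilters that contain $x$ and include each $F_t$ with $t\in S$. The intersection of these ultrafilters is the stated filter. \qed
\end{proof}

\section{Axioms for skeptical and credulous consequence}

Given a relation $\sk$ on $A$, we write $C(x)=\{z\mid x\sk z\}$.

\begin{definition}\label{axioms}
A normal inference system $(A,\sk,\cd)$ is a Boolean algebra with two binary relations that satisfy the following axioms:
\[
\begin{array}{l}
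1.\;\; C(x)\mbox{ is a filter containing }x,\\
2.\;\; x\sk y\;\;\&\;\;x\wedge y\sk z\;\Rightarrow\;x\sk z,\\
3.\;\; x\ncd0,\quad (x\cd 1\Leftrightarrow x\ne0),\quad\mbox{and}\quad (x\cd y\;\;\&\;\;y\le z\;\Rightarrow\;x\cd z),\\
4.\;\; x\cd z\;\Rightarrow\;x\wedge y\cd z\;\mbox{ or }\;x\cd z\wedge\neg y,\\
5.\;\; x\cd y\wedge z\;\;\&\;\;x\wedge y\sk w\;\Rightarrow\;x\cd y\wedge z\wedge w,\\
6.\;\; x\sk z\;\;\&\;\;x\nsk\neg y\;\Rightarrow\;x\wedge y\cd z.
\end{array}
\]
\end{definition}

Axiom 2 is cautious cut, and Axiom 5 is a version of it for one extension. Axiom 6 is rational monotony with a credulous conclusion.

\begin{theorem}\label{sound}
If $(\sk,\cd)$ is representable, then $(A,\sk,\cd)$ is a normal inference system.
\end{theorem}

\begin{proof}
Axiom 1 is immediate, and Axiom 3 follows from Lemma~\ref{persist}(1). Axioms 2 and 5 follow from Lemma~\ref{persist}(3). For Axiom 4, take an extension $E$ of $x$ that contains $z$. If $\neg y\in E$, the second alternative holds. If not, Lemma~\ref{persist}(2) gives the first. The hypotheses of Axiom 6 provide an extension of $x$ that contains $z$ and omits $\neg y$, so Lemma~\ref{persist}(2) applies again. \qed
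\end{proof}

We shall use three consequences of the axioms:
\begin{align}
&x\cd z\;\;\&\;\;z\le x'\le x\;\Rightarrow\;x'\cd z,\label{restrict}\\
&x\cd z\;\Rightarrow\;x\cd x\wedge z,\label{absorb}\\
&x\sk0\;\Rightarrow\;x=0.\label{cp}
\end{align}
The first is Axiom 4 with $y=x'$, since Axiom 3 excludes the second alternative. The second is Axiom 5 with $y=1$ and $w=x$. The third follows from Axiom 3 and Axiom 5 with $y=z=1$ and $w=0$. A relation that satisfies (\ref{cp}) is said to {\em preserve consistency}.

\begin{example}
We derive the law (\ref{penguin}). Suppose $x\sk z$ and $x\wedge y\sk\neg z$, but $x\nsk\neg y$. Axiom 6 gives $x\wedge y\cd z$. Axiom 5 then gives $x\wedge y\cd z\wedge\neg z$, which contradicts Axiom 3.
\end{example}

\section{The representation theorem}

Our main result is the converse of Theorem~\ref{sound}.

\begin{theorem}\label{main}
Let $(A,\sk,\cd)$ be a normal inference system. There is a normal default structure $(B,\Delta)$, with $A$ a subalgebra of $B$, such that
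\begin{enumerate}
\item $(B,\Delta)$ induces $\sk$ and $\cd$ on $A$,
\item $E=\phi(x,E,1)$ for every extension $E$ of every $x\in A$,
\item $B$ and $\Delta$ are finite if $A$ is finite.
\end{enumerate}
\end{theorem}

\begin{example}
A small case shows the difficulty. Let $A$ be the powerset of $\{a,b,c\}$. Suppose that $1$ has only trivial skeptical consequences, while $y=\{a,b\}$ has the consequence $\{a\}$. Following \cite{zhang}, introduce a token $[s]$ with prerequisite $1$ that implies nothing in $A$ except $1$, and a token $[t]$ with prerequisite $y$ that implies $\{a\}$.

The premise $y$ also triggers the default for $[s]$. We cannot declare $[s]$ inconsistent with $y$, for then $[s]$ would imply $\neg y$. If $[s]$ and $[t]$ excluded each other, $y$ would have an extension that omits $\{a\}$. So we must allow $[t]$ to be added after $[s]$. In general a token may have to be refined many times, even infinitely often, and every maximal sequence of refinements must give correct conclusions.
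\end{example}

Fix a normal inference system. Our tokens will record an ideal of premises that may trigger them and a filter of conclusions that they imply.

\begin{definition}
A node is a pair $t=(I_t,F_t)$, consisting of an ideal and a proper filter of $A$, such that for all $x\in I_t$:
\begin{itemize}
\item[] {\rm (N1)} if $x\in F_t$, then $C(x)\subseteq F_t$;
\item[] {\rm (N2)} if $\neg x\notin F_t$, then $x\cd z$ for all $z\in F_t$.
\end{itemize}
For nodes $s$ and $t$, write $s\prec t$ if
\begin{itemize}
\item[] {\rm (O1)} $F_s\subseteq F_t$ and $I_t\subseteq I_s$;
\item[] {\rm (O2)} $I_t\cap F_s=\emptyset$;
\item[] {\rm (O3)} whenever $q\in I_s$, $p\in I_t$ and $q\to p\in F_s$, we have $q\in I_t$.
\end{itemize}
Nodes $s$ and $t$ are compatible if $s=t$, $s\prec t$ or $t\prec s$.
\end{definition}

Condition (O2) stops the refinement once the premise is among the conclusions. Condition (O3) prevents the conclusions of $s$ from triggering a node that the premise itself could not trigger. We do not need $\prec$ to be transitive. By (O1), the filters of a compatible set of nodes are linearly ordered by inclusion.

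Let $B$ be the algebra of Section~\ref{tokens}, with the nodes as indices, and put
\[
\Delta=\Big\{\default{p}{[t]}{[t]}\;\Big|\; t\mbox{ is a node and }p\in I_t\Big\}.
\]
The first two lemmas supply enough nodes. The next two describe the extensions.

\begin{lemma}\label{node1}
For $x\neq0$, the pair $(\down x,C(x))$ is a node.
\end{lemma}

\begin{proof}
The filter $C(x)$ is proper by (\ref{cp}). Condition (N1) is Axiom 2, and (N2) is Axiom 6. \qed
\end{proof}

\begin{lemma}\label{node2}
Let $I$ be an ideal, $G$ a filter and $y\in I\cap G$. Suppose that $x\cd z$ for all $z\in G$ and all $x\in I$ with $x\ge y$. Then there is a node $(I,F)$ with $G\subseteq F$.
\end{lemma}

\begin{proof}
By Zorn's lemma, choose a filter $F\supseteq G$ that is maximal subject to
\begin{equation}\label{maximal}
x\cd z\quad\mbox{for all $z\in F$ and all $x\in I$ with $x\ge y$.}
\end{equation}
It is proper because $y\ncd0$.

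For (N1), let $x\in I\cap F$ and $x\sk w$. Take any $z\in F$ and any $x'\in I$ with $x'\ge y$. By (\ref{maximal}), $x\vee x'\cd x\wedge y\wedge z$. Since $(x\vee x')\wedge x=x$, Axiom 5 gives
\[
x\vee x'\cd x\wedge y\wedge z\wedge w .
\]
The right side is below $x'$. So (\ref{restrict}) and Axiom 3 give $x'\cd z\wedge w$. Thus $F+w$ satisfies (\ref{maximal}), and $w\in F$ by maximality.

For (N2), let $x\in I$, $\neg x\notin F$ and $z\in F$. By maximality, $F+\neg x$ violates (\ref{maximal}). Hence there are $z'\in F$ and $x'\in I$ with $x'\ge y$ and $x'\ncd z'\wedge\neg x$. Put $v=y\wedge z\wedge z'\in F$. By (\ref{maximal}), $x\vee x'\cd v$. Axiom 4 gives
\[
x\cd v\qquad\mbox{or}\qquad x\vee x'\cd v\wedge\neg x .
\]
As $v\le x'$, the second alternative would yield $x'\cd z'\wedge\neg x$ by (\ref{restrict}) and Axiom 3. So the first holds, and $x\cd z$. \qed
\end{proof}

\begin{lemma}\label{direct}
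Let $E$ be an extension of $x\in A$, and let $S$ be the set of nodes whose defaults are applied in the iteration $\phi(x,E,i)$. Then $E=E(x,S)$, the set $S$ is compatible, and
\[
S=\{t\mid x\in I_t\;\;\&\;\;\neg[t]\notin E\}.
\]
\end{lemma}

\begin{proof}
Let $S_i$ be the set of nodes used in the first $i$ rounds, so that $S_0=\emptyset$ and $\phi(x,E,i)=E(x,S_i)$. Then $E=E(x,S)$, and $S$ is compatible because $E$ is proper. A node with $x\in I_t$ and $\neg[t]\notin E$ lies in $S_1$. It remains to show, by induction on $i$, that $x\in I_t$ for all $t\in S_i$.

Let $t\in S_{i+1}$. Some $p\in I_t$ belongs to $E(x,S_i)$. By Lemma~\ref{trace}, either $x\le p$, or $x\to p\in F_s$ for some $s\in S_i$. In the first case $x\in I_t$. In the second case $x\in I_s$ by induction. If $t=s$ or $t\prec s$, then $I_s\subseteq I_t$. If $s\prec t$, then (O3) gives $x\in I_t$. \qed
\end{proof}

\begin{lemma}\label{extensions}
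The traces of the extensions of $x\in A$ are exactly the filters $F_t$, where $t$ is a node with $x\in I_t\cap F_t$.
\end{lemma}

\begin{proof}
Let $E$ and $S$ be as in Lemma~\ref{direct}. We first note that
\begin{equation}\label{top}
t\in S\;\;\&\;\;x\in F_t\;\;\Rightarrow\;\;E\cap A=F_t .
\end{equation}
Indeed, each $s\in S$ has $x\in I_s\cap F_t$, so (O2) excludes $t\prec s$. Therefore $F_s\subseteq F_t$, and Lemma~\ref{trace} gives (\ref{top}).

Next we show that such a $t$ exists. The set $S$ is not empty. Otherwise $E=\gen{x}$ would be consistent with the token of the node $(\down x,C(x))$, and that node would lie in $S$. So $F=\bigcup_{s\in S}F_s$ is a filter, and $\neg x\notin F$ because $E$ is proper. Suppose, for a contradiction, that $x\notin F$. Put
\[
J=\Big\{p\in\bigcap_{s\in S}I_s\;\Big|\;p\to x\in F\Big\}.
\]
This is an ideal, and it contains $x$ by Lemma~\ref{direct}.

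We check the hypothesis of Lemma~\ref{node2} for $J$, $F+x$ and $x$. Let $z\in F$, and let $p\in J$ with $p\ge x$. Choose $s\in S$ with $z\wedge(p\to x)\in F_s$. We have $p\in I_s$, and $\neg p\notin F_s$ since $\neg p\le\neg x$. By (N2), $p\cd z\wedge(p\to x)$. By (\ref{absorb}) and Axiom 3, $p\cd z\wedge x$, as required. We obtain a node $t$ with $I_t=J$ and $F+x\subseteq F_t$.

We claim that $s\prec t$ for every $s\in S$. Condition (O1) is clear. For (O2), an element $p\in J\cap F_s$ would put both $p$ and $p\to x$ in $F$, and hence $x$ as well. For (O3), let $q\in I_s$, $p\in J$ and $q\to p\in F_s$. Then $q\to x\in F$. We also have $q\in I_r$ for every $r\in S$. If $r=s$ or $r\prec s$, this is because $I_s\subseteq I_r$. If $s\prec r$, it follows from $p\in I_r$ and (O3) for the pair $s,r$. So $q\in J$, and the claim is proved.

Thus $S\cup\{t\}$ is compatible, and $E(x,S\cup\{t\})$ has the proper trace $F_t$. In particular $\neg[t]\notin E$. Since $x\in I_t$, Lemma~\ref{direct} gives $t\in S$. But then $x\in F_t\subseteq F$, a contradiction. So some $t\in S$ has $x\in F_t$, and by (\ref{top}) the trace of $E$ has the stated form.

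Conversely, let $t$ be a node with $x\in I_t\cap F_t$. Then $x\wedge[t]\ne0$. By Lemma~\ref{persist}(1), some extension $E$ of $x$ contains $[t]$. Lemma~\ref{direct} puts $t$ in the corresponding set $S$, and (\ref{top}) gives $E\cap A=F_t$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
The premise $0$ has no extensions, in agreement with Axioms 1 and 3. Let $x\neq0$. By Lemma~\ref{extensions} and (N1), every extension of $x$ includes $C(x)$. By Lemma~\ref{node1}, one of them has trace exactly $C(x)$. So the induced skeptical relation is $\sk$.

If $z\in A$ lies in an extension of $x$, then $x\cd z$ by Lemma~\ref{extensions} and (N2). Conversely, let $x\cd z$. By (\ref{absorb}), Lemma~\ref{node2} applies to $I=\down x$, $G=\gen{x\wedge z}$ and $y=x$. The resulting node gives an extension of $x$ that contains $z$. So the induced credulous relation is $\cd$.

Item 2 follows from Lemma~\ref{direct}. Item 3 holds because a finite algebra has finitely many nodes. \qed
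\end{proof}

The theorem also settles which laws hold in ordinary propositional default logic, with no mention of auxiliary symbols. A {\em postulate} is a universal first-order sentence built from the Boolean operations, equality, $\sk$ and $\cd$.

\begin{corollary}\label{postulates}
A postulate holds in all normal inference systems if and only if it holds for every finite set of normal defaults in classical propositional logic, without background facts.
\end{corollary}

\begin{proof}
One direction is Theorem~\ref{sound}. Suppose that a postulate fails in a normal inference system. The axioms are universal, so we may pass to the finite subalgebra generated by a counterexample. Theorem~\ref{main} represents it by a finite $(B,\Delta)$. Embed $B$ in a free Boolean algebra $B'$. For $x\in B$, each stage of the iteration in $B'$ is generated by elements of $B$, and only elements of $B$ are tested for membership. So the extensions of $x$ in $B'$ are the filters generated by its extensions in $B$. The postulate therefore fails in $(B',\Delta)$. \qed
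\end{proof}

\begin{corollary}
A credulous relation $\cd$ is representable if and only if it satisfies Axiom 3, Axiom 4 and {\rm (\ref{absorb})}.
\end{corollary}

\begin{proof}
The conditions are necessary by Theorem~\ref{sound}. If they hold, take $\le$ for $\sk$. Axioms 1 and 2 are then trivial, and Axioms 5 and 6 follow from Axiom 3 and (\ref{absorb}). \qed
\end{proof}

\section{Skeptical consequence alone}

We now eliminate the credulous relation from the characterization.

\subsection{A complete calculus}

Let $K\subseteq A\times A$ be a set of conditionals. The judgment $z\red{x}z'$ is meant to express that every extension of $x$ containing $z$ also contains $z'$.

\begin{definition}
A derivation of $z\red{x}z'$ from $K$ is a finite, possibly empty, sequence of steps that transforms $z$ into $z'$. There are two kinds of step.
\begin{itemize}
\item[] {\rm (R1)} Replace $v$ by $v\wedge b$, where $(a,b)\in K$ and $v\le a\le x$.
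\item[] {\rm (R2)} Replace $v$ by $v\wedge\neg y$, where $y\le x$, given a subderivation of $v\wedge y\red{y}0$.
\end{itemize}
We write $x\sk_K z$ if $x\red{x}v$ is derivable for some $v\le z$.
\end{definition}

\begin{theorem}\label{calculus}
Every representable skeptical relation that includes $K$ includes $\sk_K$. If $\sk_K$ preserves consistency, then it is representable and includes $K$.

In particular, a relation $\sk$ is representable if and only if it preserves consistency and includes $\sk_K$ for $K={\sk}$.
\end{theorem}

\begin{proof}
Take a normal default structure whose skeptical relation includes $K$. We show by induction that each derivable judgment has its intended meaning. Let $E$ be an extension of $x$ containing $v$. In (R1) we have $a\in E$. So $E$ is an extension of $a=x\wedge a$ by Lemma~\ref{persist}(3), and $b\in E$. In (R2), suppose $\neg y\notin E$. By Lemma~\ref{persist}(2), some extension of $y=x\wedge y$ contains $v\wedge y$. By induction it contains $0$, which is impossible. This proves the first assertion.

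For $(a,b)\in K$, one step gives $a\red{a}a\wedge b$. So $\sk_K$ includes $K$. Assume that it preserves consistency, and define
\[
x\cd_K z\iff x\wedge z\red{x}0\mbox{ is not derivable.}
\]
We verify Axioms 1--6 for $(\sk_K,\cd_K)$; Theorem~\ref{main} then gives representability. Steps only decrease elements, and induction on derivations shows that
\begin{equation}\label{mono}
z\red{x}z',\quad v\le z,\quad x\le x'\quad\Rightarrow\quad v\red{x'}v\wedge z' .
\end{equation}

Axioms 1 and 3 follow from (\ref{mono}), the empty derivation and preservation of consistency. For Axiom 2, let $x\red{x}v\le y$ and $x\wedge y\red{x\wedge y}v'\le z$. Then $v\le x\wedge y$, so $v\red{x}v\wedge v'\le z$. For Axiom 5, let $x\wedge y\red{x\wedge y}v\le w$, and suppose that the conclusion fails. Two uses of (\ref{mono}) give
\[
x\wedge y\wedge z\;\red{x}\;x\wedge y\wedge z\wedge v\;\red{x}\;0,
\]
so $x\ncd_K y\wedge z$.

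For Axioms 4 and 6, suppose $x\wedge y\ncd_K z$. This means $x\wedge y\wedge z\red{x\wedge y}0$. Rule (R2), with $x\wedge y$ in place of $y$, gives
\[
x\wedge z\;\red{x}\;x\wedge z\wedge\neg y .
\]
If $x\ncd_K z\wedge\neg y$, we can continue this derivation to $0$, so $x\ncd_K z$. This is Axiom 4. If $x\sk_K z$, then $x\red{x}v$ for some $v\le x\wedge z$, and $v\red{x}v\wedge\neg y$ by (\ref{mono}). So $x\sk_K\neg y$. This is Axiom 6. \qed
\end{proof}

A derivation uses finitely many conditionals, and its side conditions are Boolean inequalities. Each shape of derivation therefore yields a Horn postulate. By Theorem~\ref{calculus}, these postulates and (\ref{cp}) axiomatize the representable skeptical relations.

\begin{example}\label{family}
Suppose that $z\wedge y_1=\cdots=z\wedge y_n$ and $z\wedge y_1\wedge w_1\wedge\cdots\wedge w_n=0$. Then every representable relation satisfies
\[
x\sk z\;\;\&\;\;x\wedge y_1\sk w_1\;\;\&\;\cdots\;\&\;\;x\wedge y_n\sk w_n\;\;\Rightarrow\;\;x\sk\neg y_1 .
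\]
To see this, pass from $x$ to $x\wedge z$ by (R1), and apply (R2) with $y=x\wedge\bigvee_i y_i$. The subderivation consists of $n$ steps (R1), which are allowed because $z\wedge y\le x\wedge y_i\le y$. The case $n=1$, $w_1=\neg z$ is the law (\ref{penguin}).
\end{example}

\subsection{No finite axiomatization}

A relation is {\em cumulative} if it satisfies Axioms 1 and 2 and cautious monotony: $x\sk y$ and $x\sk z$ imply $x\wedge y\sk z$. In this subsection, sentences do not mention $\cd$.

\begin{theorem}\label{nonfinite}
For each $n\ge1$ there is a cumulative, consistency preserving relation on a finite Boolean algebra such that
\begin{enumerate}
\item it is not representable,
\item it satisfies every postulate with fewer than $n$ occurrences of $\sk$ that holds for all representable relations.
\end{enumerate}
Consequently no finite set of first-order sentences characterizes the representable skeptical relations, even among the cumulative ones.
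\end{theorem}

\begin{proof}
Let $A$ be the powerset of $\Omega=\{o,z_1,\ldots,z_n,u_1,\ldots,u_n\}$. Put $Z=\{z_1,\ldots,z_n\}$ and $Y_i=Z\cup\{u_i\}$. For $H\subseteq\{1,\ldots,n\}$ define
\[
f_H(X)=\begin{cases}
Z\cup\{o\}&\mbox{if }Z\cup\{o\}\subseteq X,\\
Y_i\setminus\{z_i\}&\mbox{if }X=Y_i\mbox{ with }i\in H,\\
X&\mbox{otherwise,}
\end{cases}
\]
and let $X\sk^H V$ mean $f_H(X)\subseteq V$. By inspection, $f_H(X)\subseteq X'\subseteq X$ implies $f_H(X')=f_H(X)$, and $f_H(X)$ is empty only if $X$ is. So $\sk^H$ is cumulative and preserves consistency.

The required relation is $\sk^N$ with $N=\{1,\ldots,n\}$. It violates the law of Example~\ref{family} for $x=\Omega$, $z=Z\cup\{o\}$, $y_i=Y_i$ and $w_i=\Omega\setminus\{z_i\}$. This proves item 1.

We next show that $\sk^H$ is representable whenever $H$ omits some index $j$. Write $f=f_H$ and put
\[
g(X)=\{w\in X\mid w\in f(X')\mbox{ whenever }w\in X'\subseteq X\}.
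\]
Let $X\cd V$ mean $g(X)\cap V\ne\emptyset$. Axioms 4 and 5 follow from the inclusions $g(X)\cap Y\subseteq g(X\cap Y)\subseteq f(X\cap Y)$. For Axiom 6 we need, for $Y\subseteq X$,
\[
f(X)\cap Y\ne\emptyset\;\;\Rightarrow\;\;f(X)\cap g(Y)\ne\emptyset .
\]
If $Z\not\subseteq Y$, then $g(Y)=Y$. If $Z\subseteq Y$, then $z_j\in f(X)\cap g(Y)$, since $f$ never removes $z_j$. The case $Y=X$ also shows that $g(X)\neq\emptyset$ for $X\ne\emptyset$, which gives Axiom 3. So Theorem~\ref{main} applies.

Now take a postulate as in item 2 and an assignment of its variables in $A$. Some $Y_j$ is not the value of the left side of any occurrence of $\sk$. Under this assignment, $\sk^N$ and $\sk^{N\setminus\{j\}}$ agree on all atomic formulas of the postulate. The latter relation is representable, so the assignment satisfies the postulate. This proves item 2.

Finally, suppose that a first-order sentence characterized representability among cumulative relations. It would follow from cumulativity and the postulates supplied by Theorem~\ref{calculus}. By compactness, finitely many of these postulates would suffice. For large $n$ this contradicts items 1 and 2. \qed
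\end{proof}

\section{The complexity of entailment}

A propositional default theory $(D,W)$ {\em satisfies} a conditional $(\alpha,\beta)$ if $\beta$ belongs to every extension of $(D,W\cup\{\alpha\})$. A finite set $K$ of conditionals {\em entails} $(\alpha,\beta)$ if every normal default theory that satisfies $K$ also satisfies $(\alpha,\beta)$. The theory may use letters that do not occur in the conditionals.

\begin{theorem}\label{complexity}
Deciding whether $K$ entails $(\alpha,\beta)$ is $\Sigma^{\rm P}_2$-complete.
\end{theorem}

The upper bound rests on the fact that no conditional has to be used twice. Let $K=\{(a_1,b_1),\ldots,(a_m,b_m)\}$, and write $a_U=\bigvee_{i\in U}a_i$. When we count steps or collect the indices used, we include subderivations at all depths.

\begin{lemma}\label{short}
If a derivation of $z\red{x}z'$ uses the set $U$ of indices, then $a_U\le x$ and $z\wedge\neg a_U\le z'$. Moreover, every derivable judgment has a derivation with at most $3m$ steps, in which each step {\rm (R2)} has $y=a_V$ for the set $V$ of indices used in its subderivation.
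\end{lemma}

\begin{proof}
The first assertion follows by induction. A step (R1) with index $i$ acts on an element below $a_i\le x$. For a step (R2) acting on $v$, the induction hypothesis gives $v\wedge y\le a_V\le y\le x$.

This also shows $v\wedge y=v\wedge a_V$. We may therefore replace $y$ by $a_V$ in all steps (R2) at once. The elements along the derivation do not change. The side conditions remain true, because $a_i\le a_V$ for $i\in V$ and $a_{V'}\le a_V$ for $V'\subseteq V$.

For the bound, take a derivation with the fewest steps. Each step changes its element, since otherwise it could be deleted. In particular, no subderivation is empty. Nor does a subderivation of $v\wedge y\red{y}0$ consist of a single step (R2). If it did, with parameter $y'\le y$, then $v\wedge y\le y'$. The inner subderivation would then already prove $v\wedge y\red{y}0$.

Suppose that two steps (R1) use the same pair $(a,b)$. Consider the innermost sequence of steps that contains both, and let $v$ be the element on which the later one acts. If the earlier one belongs directly to this sequence, then $v\le b$. If it lies inside a step (R2) of this sequence with parameter $y$, then $a\le y$ and $v\le\neg y$. Since $v\le a$, this forces $v=0$. In both cases the later step changes nothing, a contradiction.

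The steps thus form a forest with at most $m$ leaves. Each inner vertex has either at least two children or a single child that is a leaf. Such a forest has at most $3m$ vertices. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{complexity}]
{\em Membership.} We must allow for conditionals that force background facts. A certificate consists of index sets $U_1,\ldots,U_r$ with $0\le r\le m$, and of the following derivations, where $\theta_k=\neg a_{U_1}\wedge\cdots\wedge\neg a_{U_k}$ and $\theta_0=1$:
\begin{itemize}
\item for each $k\le r$, a derivation of $a_{U_k}\red{a_{U_k}}0$ modulo $\theta_{k-1}$;
\item a derivation showing $\alpha\sk_K\beta$ modulo $\theta_r$.
\end{itemize}

Suppose that a certificate exists and that a normal theory $(D,W)$ satisfies $K$. We may assume that $W$ is consistent. A derivation modulo a consequence of $W$ is also a derivation modulo $W$. By Theorem~\ref{calculus} and (\ref{cp}), $W$ implies $\theta_1,\ldots,\theta_r$ in turn. The last derivation then shows that $(D,W)$ satisfies $(\alpha,\beta)$.

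Conversely, suppose that $K$ entails $(\alpha,\beta)$. Having found a satisfiable $\theta_k$, consider the algebra of formulas in the input letters modulo $\theta_k$. If $\sk_K$ does not preserve consistency there, then $x\red{x}0$ for some $x\neq0$. Lemma~\ref{short} gives $x=a_U$ for some $U$, and we put $U_{k+1}=U$. At least one nonzero $a_i$ becomes zero modulo $\theta_{k+1}$, so the process stops at some $r\le m$. If $\theta_r$ is unsatisfiable, the empty derivation completes the certificate. Otherwise $\sk_K$ is representable modulo $\theta_r$, by Theorem~\ref{calculus}. The representing theory satisfies $K$, and hence $(\alpha,\beta)$. So the last derivation exists.

By Lemma~\ref{short}, the derivations can be chosen of polynomial size. Each intermediate element is a conjunction of a starting formula with $O(m)$ formulas of the form $b_i$, $a_V$ or $\neg a_V$. Checking a certificate amounts to checking polynomially many classical implications, which is in co-NP. So the problem is in $\Sigma^{\rm P}_2$.

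\medskip
{\em Hardness.} Consider a quantified Boolean formula $\exists p_1\cdots p_n\,\forall\bar q\;\varphi$ with $n\ge1$. Write $p^1=p$ and $p^0=\neg p$. On fresh letters, choose satisfiable, pairwise exclusive formulas $e$ and $u_{j,\varepsilon}$, for $1\le j\le n$ and $\varepsilon\in\{0,1\}$. Put $c=e\wedge\neg\varphi$ and
\[
\gamma_j=c\vee\bigvee_{k>j}(u_{k,0}\vee u_{k,1}),\qquad
a_{j,\varepsilon}=\gamma_j\vee u_{j,\varepsilon},\qquad
b_{j,\varepsilon}=\gamma_j\wedge(c\to p_j^{\varepsilon}),
\]
where $\gamma_j$ is also defined for $j=0$. Let $K$ consist of the $2n$ pairs $(a_{j,\varepsilon},b_{j,\varepsilon})$. We claim that the quantified formula is true if and only if $K$ entails $(\gamma_0,0)$.

Suppose it is true, with witnesses $\varepsilon_1,\ldots,\varepsilon_n$. Put
\[
v_j=\gamma_j\wedge\Big(c\to\bigwedge_{k\le j}p_k^{\varepsilon_k}\Big).
\]
Then $v_0=\gamma_0$ and $v_n=0$. We prove $v_j\red{\gamma_j}0$ by downward induction. Assume it for some $j\ge1$, and let $y=a_{j,\varepsilon_j}$, so that $\gamma_j\le y\le\gamma_{j-1}$. Rule (R1) and (\ref{mono}) give $v_{j-1}\wedge y\red{y}v_j\red{y}0$. By (R2),
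\[
v_{j-1}\;\red{\gamma_{j-1}}\;v_{j-1}\wedge\neg y\;=\;u_{j,1-\varepsilon_j}.
\]
A step (R1) with the pair indexed by $(j,1-\varepsilon_j)$ now leads to $0$. Thus $\gamma_0\sk_K0$, and $K$ entails $(\gamma_0,0)$.

Suppose the formula is false. Then $c$ is consistent with every assignment to $p_1,\ldots,p_n$. Take fresh letters $r_1,\ldots,r_n$, put $h_{j,\varepsilon}=b_{j,\varepsilon}\wedge r_j^{\varepsilon}$, and let
\[
D=\Big\{\default{a_{j,\varepsilon}}{h_{j,\varepsilon}}{h_{j,\varepsilon}}\;\Big|\;1\le j\le n,\ \varepsilon\in\{0,1\}\Big\},\qquad W=\emptyset .
\]
Since $\gamma_0$ is satisfiable, this theory does not satisfy $(\gamma_0,0)$. We show that it satisfies $K$.

Let $E$ be an extension of $a_{j,\varepsilon}$, and suppose $h_{j,\varepsilon}\notin E$. Let $s$ be the conjunction of $a_{j,\varepsilon}$ and all $h_{k,\eta}\in E$ with $k<j$. Because of the letters $r_k$, there is at most one such conjunct for each $k$. The formula $u_{j,\varepsilon}$ implies $a_{j,\varepsilon}$ and every $b_{k,\eta}$ with $k<j$, so $s\wedge u_{j,\varepsilon}$ is satisfiable. Hence $s$ implies no prerequisite $a_{k,\eta}$ with $k\ge j$ other than $a_{j,\varepsilon}$. Induction on the rounds now gives $E=\gen{s}$.

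But $s\wedge h_{j,\varepsilon}$ is satisfiable: it is implied by $c$ together with a consistent choice of literals on the $p_k$ and $r_k$. So the default for $h_{j,\varepsilon}$ applies, a contradiction. Every extension of $a_{j,\varepsilon}$ therefore contains $b_{j,\varepsilon}$. \qed
\end{proof}

\section{Unique extensions and non-normal defaults}

We close with the classical counterparts of the two representation theorems in \cite{zhang}. One of them matches unique extensions with cautious monotony. By Theorem~\ref{nonfinite}, cumulativity does not even guarantee representability here. The right law is {\em rational monotony} \cite{klm,lm}:
\[
x\sk z\;\;\&\;\;x\nsk\neg y\;\;\Rightarrow\;\;x\wedge y\sk z .
\]

\begin{theorem}\label{unique}
For a relation $\sk$ on $A$, the following are equivalent.
\begin{enumerate}
\item It is induced by a normal default structure in which every nonzero $x\in A$ has exactly one extension.
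\item It preserves consistency and satisfies Axiom 1, Axiom 2 and rational monotony.
\end{enumerate}
\end{theorem}

\begin{proof}
Under item 1, the induced relations $\sk$ and $\cd$ agree on nonzero premises. So Axiom 6 gives rational monotony, and item 2 follows.

Assume item 2. If $x\ne0$ and $a\in C(x)$, then $\neg a\notin C(x)$. Rational monotony and cautious cut then give $C(x\wedge a)=C(x)$. Apply Section~\ref{tokens} with the nonzero $a\in A$ as indices, with $F_a=C(a)$, and with all indices compatible. Take the defaults $\default{a}{[a]}{[a]}$.

Fix $x\ne0$ and put $S=\{a\in C(x)\mid\neg x\notin C(a)\}$. Then $x\in S$. For $a\in S$, rational monotony gives $C(a)\subseteq C(a\wedge x)=C(x)$. By Lemma~\ref{trace}, the filter $G=E(x,S)$ is proper and has trace $C(x)$.

Let $E$ be an extension of $x$; one exists by Lemma~\ref{persist}. We show $\phi(x,E,i)\subseteq G$ by induction. If $[a]$ is added in round $i+1$, then $a\in G\cap A=C(x)$. Also $x\wedge[a]\ne0$, so $\neg x\notin C(a)$. Hence $a\in S$.

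Thus $E\subseteq G$, and $\neg[a]\notin E$ for all $a\in S$. The default for $[x]$ applies, so $C(x)\subseteq E$. Then the defaults for all $a\in S$ apply, and $E=G$. \qed
\end{proof}

The other theorem of \cite{zhang} says that cautious cut suffices for representation. This remains true over classical logic if non-normal defaults are allowed. The proof combines Zhang's construction with the familiar use of defaults with conclusion $0$ to discard extensions; see \cite{mtt}.

\begin{theorem}\label{general}
A relation $\sk$ on $A$ is induced by a default structure, not necessarily normal, if and only if it satisfies Axioms 1 and 2.
\end{theorem}

\begin{proof}
Axiom 1 always holds. If $E$ is an extension of $x$ and $y\in E$, induction gives $\phi(x,E,i)\subseteq\phi(x\wedge y,E,i)\subseteq E$. So $E$ is an extension of $x\wedge y$, which yields Axiom 2 \cite{mak89}.

Conversely, apply Section~\ref{tokens} with those $a\in A$ for which $C(a)$ is proper as indices. Let $F_a=C(a)$, and let distinct indices be incompatible. Let $e\in B$ be the union of all tokens. For each index $a$ and each $y\in A\setminus C(a)$, take the defaults
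\[
\default{a}{[a]}{[a]}\qquad\mbox{and}\qquad\default{[a]\wedge y}{1}{0},
\qquad\mbox{and add}\qquad\default{1}{\neg e}{0}.
\]

Let $E$ be an extension of $x\in A$. No default with conclusion $0$ is applied, so $E$ is generated by $x$ and at most one token. The last default forces $e\in E$. No nonzero element of $A$ is below $e$, so a token $[a]$ is added, and this requires $x\le a$. The defaults of the second kind force $x\in C(a)$. Conversely, if $a$ is an index with $x\le a$ and $x\in C(a)$, then $\gen{[a]}$ is an extension of $x$, with trace $C(a)$.

For each such $a$, cautious cut gives $C(x)\subseteq C(a)$. If $C(x)$ is proper, then $a=x$ is one of them. If $C(x)$ is improper, there are none. In both cases the skeptical consequences of $x$ in $A$ are exactly $C(x)$. \qed
\end{proof}

\end{document}
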